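\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3truecm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\hx}{\hat{x}}

\begin{document}
\title[Sublinear travel costs in random potentials]
{Sublinear travel costs for the simple random walk in nonnegative potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the probability that the simple random walk on $\Z^d$, $d\ge2$, in an i.i.d.\ nonnegative potential $\omega$ travels from $0$ to $x$ at a cost $o(|x|)$. We assume only that the potential is not identically zero and that the support of its law contains zero. For all sublinear costs that exceed an explicit logarithmic threshold by a diverging amount, we prove upper and lower bounds which match up to a factor $1+o(1)$ in that amount. The rate per unit of Euclidean length does not depend on the direction. It is the convex envelope of the function that governs the Lifshitz tail in dimension $d-1$. When $-\log\P(\omega(0)\le v)$ varies slowly at zero, as for Bernoulli, uniform and exponential potentials, we obtain the logarithmic asymptotics with an explicit constant. For these laws and for costs $o(|x|(\log|x|)^{-1/d})$, we also show that along most of the way the conditioned potential looks locally like a single, nearly empty, round cylinder.
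\end{abstract}

\maketitle

\section{Introduction}

\subsection{The model}
Fix $d\ge2$. Under $P^y$, with expectation $E^y$, the process $(S_n)_{n\ge0}$ is the simple random walk on $\Z^d$ started from $y$. The potential $\omega=(\omega(y))_{y\in\Z^d}$ consists of i.i.d.\ variables with values in $[0,\infty]$ under $\P$, so hard obstacles are allowed. With $H(x)$ the hitting time of $x$, the travel cost $a(y,x)$ is given by
\[
 e(y,x):=E^y\Biggl[\exp\Biggl\{-\sum_{n=0}^{H(x)-1}\omega(S_n)\Biggr\};\,H(x)<\infty\Biggr],
 \qquad a(y,x):=-\log e(y,x).
\]
We write $|x|$ for the Euclidean norm.

If $\E[\omega(0)]<\infty$ and the potential is not identically zero, then $a(0,nx)/n$ converges almost surely to a norm of $x$, the Lyapunov exponent \cite{Zer}. Kubota \cite{Kub} bounded the probability that travelling is cheaper than usual.

\begin{thm}[Kubota]\label{thm:kub}
Suppose that $0<\E[\omega(0)^2]<\infty$ and, if $d=2$, that $\omega(0)$ is bounded away from zero. Then there is $c>0$ such that for large $x$ and all $t\ge0$,
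\[
 \P\bigl(a(0,x)\le\E[a(0,x)]-t|x|^{1/2}\bigr)\le e^{-ct^2}.
\]
\end{thm}

The discussion in \cite{Kub} singles out potentials that are not bounded away from zero, because they contain large pockets in which the walk moves almost freely. These are also the only potentials for which the cost can be $o(|x|)$. Theorem~\ref{thm:kub} bounds the probability of such a cost only by $e^{-c|x|}$. In this paper we determine this probability and find out how the pockets arrange themselves to produce the event.

\subsection{Main results}
We use two hypotheses. Put $\nu(v):=-\log\P(\omega(0)\le v)$.
\begin{enumerate}
 \item[\bf(B1)] $p:=\P(\omega(0)=0)<1$, and $\nu(v)<\infty$ for every $v>0$.
 \item[\bf(B2)] $\nu(cv)/\nu(v)\to1$ as $v\downarrow0$, for every $c>0$.
\end{enumerate}
Hypothesis (B1) is in force throughout, and no moment condition is imposed. Hypothesis (B2) is used only where it is mentioned. It holds if $p>0$, and also for uniform, exponential and gamma laws.

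Set $k:=d-1$ and $\xi(y):=2d\,\omega(y)$. The Cram\'er function for the lower tail of $\xi(0)$ is
\[
 I(v):=\sup_{t>0}\bigl\{-tv-\log\E[e^{-t\xi(0)}]\bigr\}\quad(0\le v<\infty),\qquad I(\infty):=0.
\]
For Borel $V:\R^k\to[0,\infty]$ and $\phi\in H^1(\R^k)$, let $\cE_V(\phi):=\int(|\nabla\phi|^2+V\phi^2)$, with $\infty\cdot0=0$. Define
\begin{equation}\label{eq:J}
 J(\eps):=\inf\biggl\{\int_{\R^k}I(V(z))\,dz\;;\ \cE_V(\phi)\le\eps^2\text{ for some $\phi$ with }\|\phi\|_2=1\biggr\},
\end{equation}
and let $\hJ$ be the largest convex minorant of $J$ on $(0,\infty)$. Finally, put
\[
 a_0(x):=(d-2)\log|x|\quad(d\ge3),\qquad a_0(x):=\log\log|x|\quad(d=2).
\]

\begin{thm}\label{thm:main}
Assume (B1). For every $\eta\in(0,1)$ there is $\eps_0>0$ such that, for all $\eps\in(0,\eps_0]$ and all $x\in\Z^d$ with $\eps|x|\ge1/\eps_0$,
\[
 \hJ\bigl((1+\eta)\eps\bigr)\le-\frac1{|x|}\log\P\bigl(a(0,x)\le a_0(x)+\eps|x|\bigr)\le\hJ\bigl((1-\eta)\eps\bigr).
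\]
\end{thm}

For $d\ge3$ one has $e(0,x)\le P^0(H(x)<\infty)\le C|x|^{2-d}$, so $a(0,x)\ge a_0(x)-\log C$ in every potential. The theorem therefore covers all sublinear costs, apart from a bounded window above the smallest possible one.

The formula has the following meaning. A long straight tube, across which the local mean of $\xi$ follows a profile $V$ as in \eqref{eq:J}, carries the walk at cost $\eps$ per unit length. Each unit of length has probability about $\exp\{-\int I(V)\}$. The convex envelope allows two such tubes to be joined. Theorem~\ref{thm:main} says that to leading order nothing is gained by bending, by branching, by chains of separate pockets, or by following a lattice direction.

The function $J$ has a spectral interpretation in one dimension less. Let $N$ be the integrated density of states of $-\Delta+\xi$ on $\Z^{d-1}$, where $\Delta f(y)=\sum_{z\sim y}(f(z)-f(y))$. Thus $N(u)$ is the limiting expected number of eigenvalues in $[0,u]$ per site of a large cube, with zero boundary conditions outside the cube and on $\{\xi=\infty\}$.

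\begin{thm}\label{thm:lif}
Assume (B1). For every $\eta\in(0,1)$ and all sufficiently small $\eps>0$,
\[
 J\bigl((1+\eta)\eps\bigr)\le-\log N(\eps^2)\le J\bigl((1-\eta)\eps\bigr).
\]
\end{thm}

Let $j^2$ be the principal Dirichlet eigenvalue of $-\Delta$ in the unit ball of $\R^{d-1}$, and let $\kappa$ be the volume of a ball of radius $j$ in $\R^{d-1}$. For $d=2$ we have $j=\pi/2$ and $\kappa=\pi$.

\begin{cor}\label{cor:explicit}
Assume (B1) and (B2). If $m\to\infty$ and $m/|x|\to0$, then
\[
 -\log\P\bigl(a(0,x)\le a_0(x)+m\bigr)\sim\kappa\,\nu\Bigl(\frac{m^2}{|x|^2}\Bigr)\frac{|x|^d}{m^{d-1}}.
\]
\end{cor}

For Bernoulli potentials in the plane the right side is $\pi\log(1/p)\,|x|^2/m$. For exponential potentials it is asymptotic to $2\kappa\log(|x|/m)\,|x|^d/m^{d-1}$.

For $s>0$, the limit $\beta_s(x):=-\lim_n n^{-1}\log\E[e(0,nx)^s]$ exists by the subadditivity of $a$ and Harris' inequality. The case $s=1$ is the annealed Lyapunov exponent. These exponents become Euclidean as $s\to\infty$.

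\begin{cor}\label{cor:moments}
Assume (B1), and let $\Psi(s):=\inf_{\eps>0}\{s\eps+J(\eps)\}$. As $s\to\infty$, we have $\beta_s(x)\sim\Psi(s)|x|$ uniformly in $x\in\Z^d\setminus\{0\}$. If $p>0$, then
\[
 \Psi(s)\sim d\,\Bigl(\kappa\log\frac1p\Bigr)^{1/d}\Bigl(\frac{s}{d-1}\Bigr)^{(d-1)/d}.
\]
\end{cor}

Our last result shows that the tube really appears. Write $\hx:=x/|x|$ and $y_\perp:=y-(y\cdot\hx)\hx$. Given $K,\eps,r>0$, consider the slabs
\[
 \Sigma_i:=\{y\in\R^d;\ iK<\eps\,y\cdot\hx<(i+1)K,\ |y_\perp|<r\},\qquad0\le i<\lfloor\eps|x|/K\rfloor.
\]
Call $\Sigma_i$ \emph{$\sigma$-tubular} if there is a solid circular cylinder $\cC\subset\{|y_\perp|<r\}$ of radius $j/\eps$, with axis parallel to $x$, such that every ball $B\subset\Sigma_i$ of radius at most $1/\eps$ satisfies
\[
 \Bigl|\#\{y\in B\cap\Z^d;\ \omega(y)\le\eps^2\}-|B\cap\cC|-p\,|B\setminus\cC|\Bigr|\le\sigma\eps^{-d}.
\]
Here $|A|$ is the volume of a set $A$. In words, sites of small potential fill the cylinder and have their usual density elsewhere in the slab.

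\begin{thm}\label{thm:shape}
Assume (B1) and (B2), and fix $K,\sigma>0$. Let $|x|\to\infty$, and let $\eps=\eps(x)$ and $r=r(x)\le|x|^2$ satisfy
\[
 \eps|x|\to\infty,\qquad\eps^d\log|x|\to0,\qquad r/|x|\to\infty.
\]
Conditionally on $\{a(0,x)\le a_0(x)+\eps|x|\}$, the proportion of the slabs $\Sigma_i$ that are $\sigma$-tubular tends to one in probability.
\end{thm}

We do not treat bounded $m$, or the exact rate for fixed $\eps>0$. Theorem~\ref{thm:shape} is local in the direction of $x$ and does not determine how far the axis of the tube wanders.

\subsection{Earlier literature}
Concentration of the travel cost was proved by Sznitman \cite{Szn96} for Brownian motion in a Poissonian potential. On the lattice it is due to Ioffe--Velenik \cite{IV1} and Sodin \cite{Sod} for bounded, strictly positive potentials, and to Kubota \cite{Kub} for unbounded ones. For the law of large numbers see \cite{Szn98,Zer,Mou}. In first passage percolation, lower large deviations go back to Kesten \cite{Kes}. There, if the weights have an atom at zero, one line of zero weights makes the passage time vanish, and its probability is only exponentially small. A random walk needs room around its path, which is why the speeds in Corollary~\ref{cor:explicit} range from $|x|$ to $|x|^d$.

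The exponent $\beta_1$ and the annealed walk were studied in \cite{Flu,IV2,KM}. Kosygina--Mountford--Zerner \cite{KMZ} found a Euclidean limit of the Lyapunov exponents in another regime, where the potential is multiplied by a small constant. For moment exponents of directed polymers near their critical order, see Junk--Lacoin \cite{JL}. The idea that rare transparent channels can dominate the transmission through a random barrier is familiar in physics \cite{RR}.

The closest results concern survival for a long time, where the optimal pocket is a $d$-dimensional ball. The logarithmic asymptotics are due to Donsker--Varadhan \cite{DV}, and the shape of the pocket was established in \cite{Szn91,Bol,Pov,DFSX}. Corollary~\ref{cor:explicit} and Theorem~\ref{thm:shape} are counterparts of these results for travel over a long distance. Formula \eqref{eq:J} is the optimal fluctuation principle of Lifshitz \cite{Lif}. Sharp Lifshitz tails are known for laws that behave regularly near zero \cite{Ant,BK}. We include Theorem~\ref{thm:lif} to identify $J$ for all laws.

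Several of our tools are classical. Bounding decay by the eigenvalues of cross-sections is Carleman's method \cite{Car}, and we implement it with Agmon's exponential weights \cite{Agm}. Lemma~\ref{lem:ims} is the IMS localization formula; see \cite{GK} for its use with random potentials. Lattice animals are used as in \cite{Szn95,Kub}. The main difficulty is that the width of the tube may grow arbitrarily slowly compared with its length. The channel must then be found among many equally large pockets, with an error that is small per unit length. We locate it along a near-geodesic of a metric built from local cross-sectional eigenvalues.

\subsection{Organization of the paper}
Section~\ref{sect:prep} treats the variational problem and the coarse graining. The two halves of Theorem~\ref{thm:main} are proved in Sections~\ref{sect:upper} and \ref{sect:lower}. Section~\ref{sect:cons} contains the proofs of Theorem~\ref{thm:lif} and of the corollaries, and Section~\ref{sect:shape} that of Theorem~\ref{thm:shape}.

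Throughout, $L:=\eps|x|$, and $B(z,r)$ is an open Euclidean ball. In the proofs $\eta\in(0,1/100)$ is fixed first; then $\eps$ is taken small and $L$ large. Positive constants $c,C$ may depend on $d$, on the law of $\omega(0)$ and on objects already fixed, such as $\eta$, but not on $\eps$, $x$ or $\omega$. The constant in $O(\eta)$ is absolute. We write points of $\R^d$ as $z=(t,z_\perp)$ with $t=z\cdot\hx$, and identify $\hx^\perp$ with $\R^k$.

\section{The variational problem and coarse graining}\label{sect:prep}

\subsection{Eigenvalues of cross-sections}
For open $D\subset\R^k$, put
\[
 \lambda(V,D):=\inf\{\cE_V(\phi);\ \phi\in H^1_0(D),\ \|\phi\|_2=1\}.
\]
A ball $B$ of radius $j$ has $\lambda(0,B)=1$ and $|B|=\kappa$. We denote its positive normalized ground state by $\phi_B$. The Faber--Krahn inequality reads
\[
 \|\nabla\psi\|_2^2\ge\bigl(\kappa/|\{\psi\ne0\}|\bigr)^{2/k}\|\psi\|_2^2,\qquad\psi\in H^1(\R^k).
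\]
Its quantitative form \cite{BDV} states that every open $D$ of finite volume satisfies
\begin{equation}\label{eq:qfk}
 |D|^{2/k}\lambda(0,D)-\kappa^{2/k}\ge c\inf_B\bigl(|D\triangle B|/|D|\bigr)^2,
\end{equation}
where $B$ ranges over balls of volume $|D|$. For $k=1$ this is elementary, since $\lambda(0,D)$ is determined by the longest interval in $D$.

\begin{lem}\label{lem:fk}
Let $M_n\to\infty$, $V_n:\R^k\to[0,\infty]$ and $\Omega_n:=\{V_n<M_n\}$. Let $\phi_n\ge0$ satisfy $\|\phi_n\|_2=1$ and $\limsup_n\cE_{V_n}(\phi_n)\le u^2$, where $u>0$.
\begin{enumerate}
 \item We have $\liminf_n|\Omega_n|\ge\kappa u^{-k}$.
 \item Suppose that $u=1$, that $|\Omega_n|\to\kappa$, and that each $\phi_n$ is Lipschitz with compact support. Then there are balls $B_n$ of radius $j$ such that
 \[
  |\Omega_n\triangle B_n|+\|\phi_n-\phi_{B_n}\|_2+\int_{B_n}(V_n\wedge1)\longrightarrow0.
 \]
\end{enumerate}
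\end{lem}
\begin{proof}
We may assume that $|\Omega_n|$ is bounded. Put $\tau_n:=M_n^{-1/4}$, $D_n:=\{\phi_n>\tau_n\}$ and $\psi_n:=(\phi_n-\tau_n)_+$. Since $\int_{\Omega_n^c}\phi_n^2\le C/M_n$,
\[
 |D_n\setminus\Omega_n|\le CM_n^{-1/2},\qquad\|\phi_n-\psi_n\|_2^2\le\tau_n^2|\Omega_n|+C/M_n\to0.
\]
The Faber--Krahn inequality for $\psi_n$ gives $\liminf|D_n|\ge\kappa u^{-k}$, which proves (1).

In case (2) it follows that $|D_n\triangle\Omega_n|\to0$ and $\lambda(0,D_n)\to1$. By \eqref{eq:qfk} there are balls $B_n$ of radius $j$ with $|\Omega_n\triangle B_n|\to0$. After a translation, $B_n=B$. The $\phi_n$ are bounded in $H^1$, hence in $L^q$ for some $q>2$, so $\int_{B^c}\phi_n^2\to0$. By Rellich's theorem, $(\phi_n)$ is relatively compact in $L^2$. Each limit point is nonnegative, lies in $H_0^1(B)$, has norm one and has Dirichlet energy at most one. It therefore equals $\phi_B$. Lower semicontinuity of the Dirichlet energy now forces $\int V_n\phi_n^2\to0$. As $\phi_B>0$ on $B$, we conclude that $V_n\to0$ in measure on $B$.
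\end{proof}

\begin{lem}\label{lem:ims}
Let $R>0$. Let $\chi$ be the positive normalized Dirichlet ground state of $B(0,R)\subset\R^k$, extended by zero, and put $\chi_y:=\chi(\cdot-y)$. Then
\begin{equation}\label{eq:ims}
 \int\cE_V(\chi_y\phi)\,dy=\cE_V(\phi)+\frac{j^2}{R^2}\|\phi\|_2^2,\qquad\int\|\chi_y\phi\|_2^2\,dy=\|\phi\|_2^2.
\end{equation}
For bounded $V\ge0$, the function
\[
 \Theta_V(z):=\int\chi_y(z)^2\Bigl(\lambda(V,B(y,R))-\frac{j^2}{R^2}\Bigr)dy
\]
satisfies $\int\Theta_V\phi^2\le\cE_V(\phi)$ for all $\phi\in H^1(\R^k)$, and
\begin{equation}\label{eq:theta}
 \inf_{B(z,2R)}V\le\Theta_V(z)\le\sup_{B(z,2R)}V,\qquad\Theta_V(z)\ge\lambda(V,B(z,2R))-\frac{j^2}{R^2}.
\end{equation}
\end{lem}
\begin{proof}
Expand $|\nabla(\chi_y\phi)|^2$ and use $\int\chi\nabla\chi=0$ and $\int|\nabla\chi|^2=j^2/R^2$. This gives \eqref{eq:ims}. Inserting $\cE_V(\chi_y\phi)\ge\lambda(V,B(y,R))\|\chi_y\phi\|_2^2$ gives the form inequality. For \eqref{eq:theta}, note that $\lambda(0,B(y,R))=j^2/R^2$, and that $B(y,R)\subset B(z,2R)$ whenever $\chi_y(z)>0$.
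\end{proof}

\subsection{The function $J$}
The function $I$ is nonnegative and nonincreasing. For independent copies $\xi_i$ of $\xi(0)$, Chebyshev's inequality gives
\begin{equation}\label{eq:chernoff}
 \P(\xi_1+\dots+\xi_n\le nv)\le e^{-nI(v)}.
\end{equation}
In particular $I(v)\le\nu(v/2d)<\infty$ for $v>0$. Taking $t=1$ in the definition of $I$, we also get
\begin{equation}\label{eq:c0}
 I(v)\ge c_0\quad\text{for }v\le c_0,\qquad\text{where }c_0:=-\tfrac12\log\E[e^{-\xi(0)}]>0.
\end{equation}
We shall use the representation
\begin{equation}\label{eq:hull}
 \hJ(\eps)=\inf\{\alpha_1J(\mu_1\eps)+\alpha_2J(\mu_2\eps)\},
\end{equation}
where $\alpha_i\ge0$, $\mu_i>0$ and $\alpha_1+\alpha_2=\alpha_1\mu_1+\alpha_2\mu_2=1$.

\begin{lem}\label{lem:J}
The functions $J$ and $\hJ$ are finite, and $\hJ(\eps)\ge c\eps^{-k}$ for small $\eps$. For all $\eps>0$ and $u\ge1$,
\begin{equation}\label{eq:scale}
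 J(u\eps)\le u^{-k}J(\eps),\qquad\hJ(u\eps)\le u^{-k}\hJ(\eps).
\end{equation}
\end{lem}
\begin{proof}
For finiteness, take $V=\eps^2/2$ on a large ball and $V=\infty$ outside it. Replacing $V$ by $u^2V(u\,\cdot)$ proves \eqref{eq:scale} for $J$. Then $u^k\hJ(u\,\cdot)$ is a convex minorant of $J$, which proves it for $\hJ$.

By Lemma~\ref{lem:fk}(1) and scaling, there is $M$ such that every $V$ allowed in \eqref{eq:J} has $|\{V<M\eps^2\}|\ge\kappa\eps^{-k}/2$. With \eqref{eq:c0} this gives $J(\eps)\ge c\eps^{-k}$ for small $\eps$. In \eqref{eq:hull}, the indices with $\mu_i\le2$ carry weight at least $1/2$, so $\hJ(\eps)\ge J(2\eps)/2$.
\end{proof}

By \eqref{eq:scale}, a factor $1+O(\eta)$ in front of $J$ or $\hJ$ can be absorbed into the argument. We use this repeatedly. From now on, $R:=j/\eta$ unless stated otherwise.

\begin{lem}\label{lem:slice}
For all sufficiently large $M$, depending on $\eta$, the following holds. Let $B\subset\R^k$ be a ball of radius $3R$, let $W:B\to[0,M]$ be Borel, and suppose that $\mu:=\lambda(W,B)^{1/2}\le1/\eta$. Then $|\{W<M\}|\ge\kappa\eta^k/2$, and for every $\eps>0$,
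\[
 \eps^{-k}\int_{\{W<M\}}I(\eps^2W)\ge J\bigl((1+3\eta)\mu\eps\bigr).
\]
\end{lem}
\begin{proof}
The volume bound follows from Lemma~\ref{lem:fk}(1), with $W$ extended by $\infty$. Let $\phi\ge0$ be the normalized ground state for $\lambda(W,B)$, and define $\tau$ by $\tau|B|^{1/2}=\eta/(1+\eta)$. Then $\psi:=(\phi-\tau)_+$ satisfies $\|\psi\|_2\ge1/(1+\eta)$ and $\cE_W(\psi)\le\mu^2$. Take $V:=W$ on $\{\phi>\tau\}$ and $V:=\infty$ elsewhere. Using $\eps^2V(\eps\,\cdot)$ in \eqref{eq:J}, we get
\[
 J\bigl((1+\eta)\mu\eps\bigr)\le\eps^{-k}\int_{\{W<M\}}I(\eps^2W)+\eps^{-k}I(\eps^2M)\,|\{\phi>\tau,\ W=M\}|.
\]
The last volume is at most $(\eta^2\tau^2M)^{-1}$, which is at most $\eta|\{W<M\}|$ for large $M$. Since $I$ is nonincreasing, the second term is at most $\eta$ times the first. Now apply \eqref{eq:scale}.
\end{proof}

\subsection{The coarse-grained potential}\label{subsect:cg}
Let $h(\theta):=-\theta\log\theta-(1-\theta)\log(1-\theta)$. We choose three parameters, in this order:
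\begin{itemize}
 \item an integer $M\ge1/\eta$ for which Lemma~\ref{lem:slice} holds;
 \item $\theta$ with $1/\theta$ an integer, $\theta(M+1)\le\eta^2$ and $\theta+h(\theta)/c_0\le\eta$;
 \item $\delta\in(0,\eta)$ with $C_d\,\delta(M/\theta)^{1/2}\le\eta/4$, where $C_d$ is the dimensional constant in \eqref{eq:poincare} below.
\end{itemize}
Put $\ell:=\lfloor\delta/\eps\rfloor$, and tile $\R^d$ by the cubes $Q=\ell q+[0,\ell)^d$, $q\in\Z^d$. Let $W_Q$ be the smallest $w\in\{\theta,2\theta,\dots,M\}$ for which $Q$ contains a set of at least $(1-\theta)\ell^d$ sites on which the mean of $\xi$ is at most $\eps^2w$. If there is no such $w$, put $W_Q:=M$. Call $Q$ \emph{low} if $W_Q<M$. The variables $W_Q$ are independent. Define
\begin{gather*}
 W(z):=W_Q\quad(z\in\eps Q),\qquad W^-:=(1-\theta)(W-\theta),\\
 b:=M\eps^2/\theta,\qquad\zeta:=\xi\wedge b.
\end{gather*}
Thus $0\le W^-\le W\le W^-+\eta^2$. For finitely supported $f:\Z^d\to\R$, put
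\[
 \mathcal{D}(f):=\sum_{\text{edges }\{y,z\}}(f(y)-f(z))^2,\qquad\cH(f):=\mathcal{D}(f)+\sum_y\zeta(y)f(y)^2.
\]

\begin{lem}\label{lem:cg}
For small $\eps$ and every $w<M$,
\begin{equation}\label{eq:cube}
 \P(W_Q=w)\le\exp\{-(1-\eta)\ell^dI(\eps^2w)\}.
\end{equation}
Moreover, the multilinear interpolation $F$ of any finitely supported $f$ satisfies
\begin{equation}\label{eq:interp}
 \int_{\R^d}\bigl(|\nabla F(z)|^2+\eps^2W^-(\eps z)F(z)^2\bigr)dz\le(1+\eta/4)^2\,\cH(f).
\end{equation}
\end{lem}
\begin{proof}
There are at most $e^{\ell^dh(\theta)}$ possible sets in the definition of $W_Q$. Hence \eqref{eq:cube} follows from \eqref{eq:chernoff}, \eqref{eq:c0} and the choice of $\theta$.

We claim that the mean of $\zeta$ over the sites of $Q$ is at least $\eps^2W^-$ on $\eps Q$. If more than $\theta\ell^d$ sites have $\xi>b$, that mean is at least $M\eps^2$. Otherwise $\{\xi\le b\}$ contains at least $(1-\theta)\ell^d$ sites of $Q$. By minimality of $W_Q$, the mean of $\xi$ over them is at least $\eps^2(W_Q-\theta)$. This proves the claim.

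Let $\bar f$ be equal, on each $Q$, to the mean of $f$ over the sites of $Q$. We have $\|F-f(\lfloor\cdot\rfloor)\|_2^2\le C\mathcal{D}(f)$ with a dimensional constant. The discrete Poincar\'e inequality therefore gives
\begin{equation}\label{eq:poincare}
 \|f-\bar f\|_{\ell^2(\Z^d)}+\|F-\bar f\|_{L^2(\R^d)}\le C_d\,\ell\,\mathcal{D}(f)^{1/2}.
\end{equation}
The claim shows that $\int\eps^2W^-(\eps z)\bar f^2\,dz\le\sum\zeta\bar f^2$. Both $\eps^2W^-$ and $\zeta$ are at most $b$, so the triangle inequality yields
\[
 \Bigl(\int\eps^2W^-(\eps z)F^2\,dz\Bigr)^{1/2}\le\Bigl(\sum\zeta f^2\Bigr)^{1/2}+C_d\,b^{1/2}\ell\,\mathcal{D}(f)^{1/2}.
\]
Here $C_db^{1/2}\ell\le\eta/4$. Jensen's inequality on each unit cell gives $\int|\nabla F|^2\le\mathcal{D}(f)$, and \eqref{eq:interp} follows.
\end{proof}

\section{The upper bound for the probability}\label{sect:upper}

\subsection{An Agmon estimate}
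This subsection is deterministic. A Borel function $\Theta:\R^d\to[0,M]$ is called \emph{admissible} if
\[
 \int\Theta F^2\le\int\bigl(|\nabla F|^2+W^-F^2\bigr)
\]
for every compactly supported Lipschitz function $F$. The $\Theta$-length of a rectifiable curve $\gamma$ is $\int_\gamma\Theta^{1/2}ds$. Let $d_\Theta$ be the infimum of the $\Theta$-lengths of curves from $0$ to $\eps x$.

\begin{prop}\label{prop:agmon}
Let $\eps$ be small and $L$ large. Suppose that $W\ge1/2$ at some point of $B(0,2L)$. Then every admissible $\Theta$ satisfies
\[
 a(0,x)\ge a_0(x)+(1-\eta)d_\Theta-C\log L.
\]
\end{prop}
\begin{proof}
\emph{Step 1: a weight on the lattice.}
Let $\psi(z)$ be the infimum of the $\Theta$-lengths of curves from $z$ to $\eps x$. It is $M^{1/2}$-Lipschitz. Lebesgue differentiation along lines, in a countable dense set of directions, shows that $|\nabla\psi|^2\le\Theta$ almost everywhere. For $y\in\Z^d$, set
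\[
 w(y):=(1-\eta)\int_{[0,1)^d}\psi(\eps(y+u))\,du.
\]
We claim that for finitely supported $f$,
\begin{equation}\label{eq:weight}
 \sum_{\text{edges }\{y,z\}}2\bigl(\cosh(w(y)-w(z))-1\bigr)|f(y)f(z)|\le(1-\eta)\cH(f).
\end{equation}
Let $e_i$ be the $i$-th coordinate vector. Let $K_i$ be the density of the sum of independent uniform points of $[0,1)^d$ and of the segment $[0,e_i]$. Then $\sum_yK_i(z-y)=1$ for almost every $z$, and by Jensen's inequality
\[
 (w(y+e_i)-w(y))^2\le(1-\eta)^2\eps^2\int(\partial_i\psi)(\eps z)^2K_i(z-y)\,dz.
\]
Let $F$ interpolate $f$, and let $g(z)$ be the sum of the absolute increments of $f$ over the edges within $\ell^\infty$-distance $3$ of $z$. Then $\|g\|_2^2\le C\mathcal{D}(f)$. If $K_i(z-y)>0$, both $|f(y)|$ and $|f(y+e_i)|$ are at most $|F(z)|+g(z)$. The increments of $w$ are at most $\eps M^{1/2}$. Hence the square root of the left side of \eqref{eq:weight} is at most
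\begin{multline*}
 (1+C\eps)(1-\eta)\Bigl(\eps^2\int\Theta(\eps z)(|F|+g)^2dz\Bigr)^{1/2}\\
 \le(1+C\eps)(1-\eta)(1+\eta/4+C\eps)\,\cH(f)^{1/2},
\end{multline*}
by admissibility and \eqref{eq:interp}. This proves \eqref{eq:weight} for small $\eps$.

\emph{Step 2: a Poincar\'e inequality.}
Let $g_0$ and $g_x$ be the indicators of the lattice balls of radius $1/\eps$ around $0$ and $x$. By hypothesis and the claim in the proof of Lemma~\ref{lem:cg}, some cube $Q_0$ within distance $2|x|$ of the origin has $\sum_{Q_0}\zeta\ge\eps^2\ell^d/4$. Take a lattice cube $\Lambda_0$ of side at most $C|x|$ that contains $Q_0$ and both balls, and let $m$ be the mean of $f$ over $\Lambda_0$. Then
\[
 \sum_{\Lambda_0}(f-m)^2\le C|x|^2\mathcal{D}(f),\qquad
 m^2\sum_{Q_0}\zeta\le2\sum\zeta f^2+2b\sum_{\Lambda_0}(f-m)^2\le CL^2\cH(f).
\]
Thus $\sum_{\Lambda_0}f^2\le CL^{d+2}\eps^{-2}\cH(f)$, and
\begin{equation}\label{eq:dual}
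 |\langle f,g_0\rangle|\vee|\langle f,g_x\rangle|\le A\,\cH(f)^{1/2},\qquad A^2:=CL^{d+2}\eps^{-d-2}.
\end{equation}

\emph{Step 3: the Green function.}
Let $\Lambda\supset\Lambda_0$ be a large finite box. Let $\mathsf{H}:=-\Delta+\zeta$ with zero boundary conditions outside $\Lambda$, and put $G:=\mathsf{H}^{-1}$. For $f$ supported in $\Lambda$,
\[
 \langle f,e^w\mathsf{H}e^{-w}f\rangle=\cH(f)-\sum_{\text{edges}}2\bigl(\cosh(w(y)-w(z))-1\bigr)f(y)f(z)\ge\eta\,\cH(f).
\]
Take $f:=e^wGe^{-w}g_x$. The left side is then $\langle f,g_x\rangle$. Two applications of \eqref{eq:dual} give $\cH(f)^{1/2}\le A/\eta$ and $\langle g_0,f\rangle\le A^2/\eta$. Since $\psi$ is Lipschitz, it follows that
\[
 \langle g_0,Gg_x\rangle\le CL^{d+2}\eps^{-d-2}e^{-(1-\eta)d_\Theta}.
\]

If a nonnegative function is subharmonic in a lattice ball of large radius $s$, its value at the centre is at most $Cs^{-d}$ times its sum over the ball. Indeed, the exit distribution of a ball of radius $s'$, seen from its centre, is bounded by $C(s')^{1-d}$ \cite[Lemma~6.3.7]{LL}; apply optional stopping and average over integers $s'\in[s/4,s/2]$. Off the diagonal, $G$ is subharmonic in each variable. Therefore
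\begin{equation}\label{eq:green}
 G(0,x)\le C\eps^{2d}\langle g_0,Gg_x\rangle\le CL^{d+2}\eps^{d-2}e^{-(1-\eta)d_\Theta}.
\end{equation}

\emph{Step 4: conclusion.}
With $T_\Lambda$ the exit time from $\Lambda$,
\[
 \frac{G(0,x)}{G(x,x)}=E^0\Biggl[\prod_{n<H(x)}\Bigl(1+\frac{\zeta(S_n)}{2d}\Bigr)^{-1};\,H(x)<T_\Lambda\Biggr].
\]
Since $(1+\zeta/2d)^{-1}\ge e^{-\omega}$, the limit of this ratio as $\Lambda\uparrow\Z^d$ is at least $e(0,x)$. Moreover, $1/G(x,x)$ is the minimum of $\cH(f)$ over $f$ supported in $\Lambda$ with $f(x)=1$. For $d\ge3$ we bound it by $2d+b$ and note that $\eps^{d-2}=L^{d-2}e^{-a_0(x)}$. For $d=2$ we take $f(y)=(1-\log(1+|y-x|)/\log(1/\eps))_+$ and use $\zeta\le C\eps^2$. This gives
\[
 \frac1{G(x,x)}\le\frac{C}{\log(1/\eps)}\le\frac{C(1+\log L)}{\log|x|}.
\]
In both cases the proposition follows from \eqref{eq:green}.
\end{proof}

\subsection{Proof of the first inequality in Theorem~\ref{thm:main}}
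Suppose that $a(0,x)\le a_0(x)+L$. Apply Lemma~\ref{lem:ims} in each hyperplane orthogonal to $x$, and put
\[
 \Theta(t,z_\perp):=\Theta_{W^-(t,\cdot)}(z_\perp).
\]
This function is Borel, because the eigenvalues are infima over countably many test functions. It is admissible by Fubini's theorem. There is a curve $\gamma$ from $0$ to $\eps x$ with
\begin{equation}\label{eq:curve}
 \int_\gamma\Theta^{1/2}ds\le(1+2\eta)L.
\end{equation}
If $W\ge1/2$ somewhere in $B(0,2L)$, this follows from Proposition~\ref{prop:agmon}. Otherwise the straight segment will do, by \eqref{eq:theta}.

Let $\cA$ be the set of cubes $Q$ such that $\eps Q$ meets the $(3R+1)$-neighbourhood of $\gamma$. It contains the cube of the origin and is connected, if cubes whose closures meet are regarded as adjacent. Define
\[
 \mathcal{S}:=\ell^d\sum_{Q\in\cA,\ Q\text{ low}}I(\eps^2W_Q).
\]
We bound $\mathcal{S}$ from below in two ways.

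For $0<t<L$, let $z(t)$ be the first point of $\gamma$ with $z\cdot\hx=t$, and set
\[
 \mu(t):=\lambda\bigl(W(t,\cdot),B(z(t)_\perp,3R)\bigr)^{1/2}.
\]
By \eqref{eq:theta} and $W\le W^-+\eta^2$, we have $\mu(t)^2\le\Theta(z(t))+2\eta^2$. The map $z\mapsto z\cdot\hx$ is $1$-Lipschitz, so \eqref{eq:curve} gives $\int_0^L\mu\le(1+4\eta)L$. Hence $T:=\{t;\ \mu(t)\le1/\eta\}$ has measure at least $(1-2\eta)L$. Fubini's theorem, Lemma~\ref{lem:slice} and Jensen's inequality now yield
\begin{equation}\label{eq:S1}
 \mathcal{S}\ge\frac1\eps\int_TJ\bigl((1+3\eta)\mu(t)\eps\bigr)dt\ge(1-2\eta)\,|x|\,\hJ\bigl((1+10\eta)\eps\bigr).
\end{equation}

Let $n_0$ be the number of low cubes in $\cA$. The volume bound in Lemma~\ref{lem:slice}, integrated over $T$, gives $n_0\ge cL$. Choose a maximal $2$-separated set of points of $\gamma$. It has at least $c\,\#\cA$ elements. If no rescaled low cube lies within distance $2R+1$ of such a point, then $\Theta\ge1$ on the unit ball around it, and this ball contributes at least $1$ to \eqref{eq:curve}. There are thus at most $2L$ points of this kind, and at most $Cn_0$ others. Consequently $\#\cA\le Cn_0$, and by \eqref{eq:c0},
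\begin{equation}\label{eq:S2}
 \mathcal{S}\ge c_0\ell^dn_0\ge c\,\eps^{-d}\,\#\cA.
\end{equation}

We finish with a union bound. There are at most $C^n$ ways to choose a connected set of $n$ cubes containing the cube of the origin, together with the values $W_Q$ on it. By \eqref{eq:cube}, each choice occurs with probability at most $e^{-(1-\eta)\mathcal{S}}$. Write $(1-\eta)\mathcal{S}=(1-2\eta)\mathcal{S}+\eta\mathcal{S}$, and sum over the choices satisfying \eqref{eq:S1} and \eqref{eq:S2}. We obtain
\[
 \P\bigl(a(0,x)\le a_0(x)+L\bigr)\le\exp\bigl\{-(1-2\eta)^2|x|\hJ((1+10\eta)\eps)\bigr\}\sum_{n\ge1}C^ne^{-cn\eps^{-d}}.
\]
The sum is at most one for small $\eps$. By \eqref{eq:scale}, the right side is then at most $\exp\{-|x|\hJ((1+20\eta)\eps)\}$. Since $\eta$ is arbitrary, this is the desired inequality.\qed

\section{The lower bound for the probability}\label{sect:lower}

\subsection{Construction of a tube}
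No regularity of the law is assumed, so the best profile may vary with $\eps$. The next two lemmata provide the uniformity that we need.

\begin{lem}\label{lem:tilt}
There is $c_1=c_1(\eta)>0$ with the following property. Let $U$ be a finite set of sites, and let $v:U\to(0,c_1]$, $\rho:U\to[0,\infty)$ and $u>0$ satisfy $\sum_U\rho^2v^2\le c_1u^2$. Then
\[
 \P\Bigl(\xi<\infty\text{ on }U,\ \sum_U\rho\,(\xi-v)\le u\Bigr)\ge\exp\Bigl\{-(1+\eta)\sum_UI(v)-1\Bigr\}.
\]
\end{lem}
\begin{proof}
If $\xi(0)\in\{0,\infty\}$ almost surely, then $I(v)=\log(1/p)$ for finite $v$, and the event $\{\xi=0\text{ on }U\}$ suffices. Otherwise, (B1) implies that for every small $v>0$ there is $t>0$ such that the law of $\xi(0)$ tilted by $e^{-t\xi(0)}$ has mean $v$. The relative entropy of this law with respect to the original one is $-tv-\log\E[e^{-t\xi(0)}]\le I(v)$.

Fix $\vartheta\in(0,1/2)$, and condition the tilted law on $\{\xi(0)\le v/\vartheta\}$, an event of probability at least $1-\vartheta$. The new law has mean at most $v$ and variance at most $v^2/\vartheta$. Splitting the relative entropy over this event and its complement shows that the new law has relative entropy at most $(I(v)+h(\vartheta))/(1-\vartheta)$.

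Let $\widetilde\P$ be the product of these laws over $U$, and let $A$ be the event in the lemma. Chebyshev's inequality gives $\widetilde\P(A)\ge1-c_1/\vartheta$. The entropy inequality gives
\[
 \widetilde\P(A)\log\frac1{\P(A)}\le\sum_U\frac{I(v)+h(\vartheta)}{1-\vartheta}+\log2.
\]
In view of \eqref{eq:c0}, it remains to take first $\vartheta$ and then $c_1$ small.
\end{proof}

A \emph{profile} is a pair $(B,V)$, where $B\subset\R^k$ is a centred ball and $V:B\to(0,\infty)$ is a nondecreasing, right-continuous function of the radius with finitely many values.

\begin{lem}\label{lem:profile}
Let $\eps_n\downarrow0$, and let $\mu_n>0$ converge to $\mu\in[0,\infty)$. Then there is a profile $(B,V)$ with $\lambda(V,B)^{1/2}\le\mu+\eta$ such that, along a subsequence,
\[
 \eps_n^{-k}\int_BI(\eps_n^2V)\le(1+\eta)J(\mu_n\eps_n).
\]
\end{lem}
\begin{proof}
Rescaling near-minimizers of \eqref{eq:J} gives normalized $\phi_n\ge0$ and $V_n$ with
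\[
 \cE_{V_n}(\phi_n)\le\mu_n^2,\qquad\eps_n^{-k}\int I(\eps_n^2V_n)\le(1+\eta)J(\mu_n\eps_n).
\]
Apply \eqref{eq:ims} with radius $2R$ and translate. We may then assume that $\phi_n\in H^1_0(B(0,2R))$ and $\cE_{V_n}(\phi_n)\le\mu_n^2+\eta^2/4$. On this ball, replace $\phi_n$ by its symmetric decreasing rearrangement and $V_n$ by its symmetric increasing rearrangement. The integral of $I(\eps_n^2V_n)$ over the ball is unchanged. The energy does not increase, by the P\'olya--Szeg\H{o} and Hardy--Littlewood inequalities.

By the theorems of Helly and Rellich, we may pass to a subsequence along which $V_n\to V_\infty$ pointwise in $[0,\infty]$, and $\phi_n\to\phi$ in $L^2$, weakly in $H^1$ and almost everywhere. Then $\cE_{V_\infty}(\phi)\le\mu^2+\eta^2/4$. The function $\phi$ is radially nonincreasing and continuous away from the origin. For small $\tau>0$, the Rayleigh quotient of $\psi:=(\phi-\tau)_+$ is at most $\mu^2+\eta^2/2$.

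Put $B:=\{\phi>\tau\}$. Since $\phi>0$ on a slightly larger ball, $V_\infty$ is finite on $\partial B$. Thus $\sup_{n\ge m}V_n$ is bounded on $B$ for large $m$, and it decreases to $V_\infty$ as $m\to\infty$. Fix $m$ so that the Rayleigh quotient of $\psi$ in this potential is at most $\mu^2+3\eta^2/4$. Round the potential up to a positive multiple of $\eta^2/4$, and take the right-continuous version. The result is a profile $V$ with $\lambda(V,B)\le\mu^2+\eta^2$ and $V\ge V_n$ on $B$ for $n\ge m$.
\end{proof}

Let $(B_1,V_1)$ and $(B_2,V_2)$ be profiles. Given $K>0$ and a decomposition $L=L_1+L_2$ with $L_i\ge0$, define
\begin{align*}
 U_1&:=\{y\in\Z^d;\ -K\le\eps y\cdot\hx\le L_1+K,\ \eps y_\perp\in B_1\},\\
 U_2&:=\{y\in\Z^d;\ L_1-K\le\eps y\cdot\hx\le L+K,\ \eps y_\perp\in B_2\}.
\end{align*}
On $U:=U_1\cup U_2$, let $v(y)$ be the minimum of $\eps^2V_i(\eps y_\perp)$ over those $i$ with $y\in U_i$. Outside $U$ put $v:=\infty$. Write $a_v$ for the travel cost from $0$ to $x$ in the deterministic potential $v/2d$.

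\begin{lem}\label{lem:tube}
Let $\lambda_i:=\lambda(V_i,B_i)$. There is $K$, depending on $\eta$ and on the profiles, such that for small $\eps$ and large $L$,
\[
 a_v\le a_0(x)+\lambda_1^{1/2}L_1+\lambda_2^{1/2}L_2+\eta L.
\]
\end{lem}
\begin{proof}
The process $\eps S_{\lfloor2dt/\eps^2\rfloor}$ converges to the Brownian motion $X$ with generator $\Delta$. Fix $r_0>0$ with $B(0,3r_0)\subset B_1\cap B_2$. Fix $i$, and put $\mu:=\lambda_i^{1/2}$ and $T:=A/(2\mu)$, where $A$ is large.

Start $X$ within distance $r_0$ of the origin. The event $|X_T\cdot\hx-A|<r_0/2$ has probability at least $cA^{-1/2}e^{-\mu A/2}$. The transverse motion $X^\perp$ is independent of this event, and
\[
 E\Bigl[e^{-\int_0^TV_i(X^\perp_t)dt};\ X^\perp[0,T]\subset B_i,\ |X_T^\perp|<r_0/2\Bigr]\ge ce^{-\mu^2T}=ce^{-\mu A/2}.
\]
To see this, bound the Dirichlet heat kernel at time one from below on $B(0,r_0/2)$, and then apply the spectral theorem to the indicator of that ball. Fix $A$ so that, for both $i$, the product of the two bounds exceeds $4e^{-(\mu+\eta/2)A}$. For large $K'$, the weight still exceeds $2e^{-(\mu+\eta/2)A}$ if we also require $|X\cdot\hx|<K'$ on $[0,T]$.

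These conditions on the path are open, and $V_i$ is continuous off a null set. We apply Donsker's theorem, uniformly over the compact sets of starting points and directions. For small $\eps$, a walk that starts within distance $r_0/\eps$ of a point of the axis moves, with weight at least $e^{-(\mu+\eta/2)A}$, to within distance $r_0/\eps$ of the point $A/\eps$ further on.

Take $K:=K'+2A+2r_0$. Make $\lfloor L_1/A\rfloor$ such moves in $U_1$, and continue in $U_2$ until $\lfloor L/A\rfloor$ moves have been made. One shorter move, of weight at least $c$, brings the walk within distance $s:=r_0/\eps$ of $x$.

From there, the expected number of visits to $x$ before time $s^2$ and before leaving $B(x,2s)$ is at least $cs^{2-d}$. Indeed, for small fixed $u$, the walk comes within distance $us$ of $x$ by time $s^2/2$, without leaving the ball, with probability bounded below. After $n\in[u^2s^2,2u^2s^2]$ further steps of the right parity, it is at $x$ with probability at least $c_d(us)^{-d}$, by the local limit theorem. Paths that leave the ball contribute at most $C_ds^{-d}$ to this probability.

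The Green function of $B(x,2s)$ at $(x,x)$ is at most $C$ for $d\ge3$, and at most $C\log s$ for $d=2$. So $x$ is hit in the stated way with probability at least $ce^{-a_0(x)}$. Since $v\le C\eps^2$ on the ball, the potential contributes only a constant factor to this last stage. An earlier visit to $x$ only increases the weight. The Markov property now gives the lemma with $\eta L/2+C$ in place of $\eta L$.
\end{proof}

\subsection{Proof of the second inequality in Theorem~\ref{thm:main}}
By \eqref{eq:scale} and a change of $\eps$, it is enough to prove that
\begin{equation}\label{eq:lower}
 \P\bigl(a(0,x)\le a_0(x)+(1+O(\eta))L\bigr)\ge\exp\{-(1+O(\eta))|x|\hJ(\eps)\}.
\end{equation}
It suffices to do so along a subsequence of an arbitrary sequence of pairs $(\eps,x)$ with $\eps\to0$ and $L\to\infty$.

Choose $\alpha_i,\mu_i$ that attain \eqref{eq:hull} up to a factor $1+\eta$. If one weight is less than $\eta$, discard that term and use the other one twice, with weights $1/2$. In either case $\alpha_i\ge\eta$ and
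\[
 \sum_i\alpha_i\mu_i\le\frac1{1-\eta},\qquad\sum_i\alpha_iJ(\mu_i\eps)\le\frac{1+\eta}{1-\eta}\hJ(\eps).
\]
Pass to a subsequence along which $\mu_1$ and $\mu_2$ converge, and apply Lemma~\ref{lem:profile} twice. Use the resulting profiles in Lemma~\ref{lem:tube}, with $L_i:=\alpha_iL$. Then
\begin{equation}\label{eq:av}
 a_v\le a_0(x)+(1+O(\eta))L.
\end{equation}
The level sets of a profile are finitely many fixed annuli or balls, and $L_i\to\infty$. Counting lattice points, we get
\begin{equation}\label{eq:cost}
 \sum_UI(v)\le(1+o(1))\sum_i\alpha_i|x|\,\eps^{-k}\int_{B_i}I(\eps^2V_i)\le(1+O(\eta))|x|\hJ(\eps).
\end{equation}

Let $\widehat P$ be the law of the walk weighted by the potential $v/2d$ up to time $H(x)$, on $\{H(x)<\infty\}$ and normalized. Let $2d\,\rho(y)$ be the expected number of visits to $y$ before $H(x)$ under $\widehat P$. If $\xi<\infty$ on $U$, Jensen's inequality gives
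\begin{equation}\label{eq:jensen}
 a(0,x)\le a_v+\sum_U\rho\,(\xi-v).
\end{equation}
The relative entropy of $\widehat P$ with respect to $P^0$ is $a_v-\sum_U\rho v$, so $\sum_U\rho v\le a_v$. Also $c\eps^2\le v\le C\eps^2$ on $U$. Decomposing at the first visit to $y$, we find
\[
 \rho(y)\le\sum_{n\ge0}e^{-c\eps^2n}P^0(S_n=0)\le C/\eps.
\]
Hence
\[
 \sum_U\rho^2v^2\le C\eps\,a_v\le C\eps\bigl(\log(1/\eps)+L\bigr)=o(L^2).
\]
Lemma~\ref{lem:tilt} therefore applies with $u=\eta L$. Together with \eqref{eq:av}--\eqref{eq:jensen} and $|x|\hJ(\eps)\to\infty$, it proves \eqref{eq:lower}.\qed

\section{Lifshitz tails, explicit constants and high moments}\label{sect:cons}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lif}]
The construction of Subsection~\ref{subsect:cg} and Lemma~\ref{lem:cg} work in every dimension, and we now use them on $\Z^k$. Let $\mathcal{N}$ be the set of sites $y$ with $\lambda(W,B(\eps y,3R))\le1+3\eta$. Let $f\ne0$ be finitely supported and vanish on $\mathcal{N}$, and let $F$ interpolate $f$. By \eqref{eq:theta}, $\Theta_{W^-}(\eps z)\ge1+2\eta$ on the support of $F$. Lemma~\ref{lem:ims} and \eqref{eq:interp} give
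\[
 (1+2\eta)\eps^2\|F\|_2^2\le(1+\eta/4)^2\cH(f).
\]
Since $\|f\|_2\le\|F\|_2+C\cH(f)^{1/2}$, we get $\cH(f)>\eps^2\|f\|_2^2$ for small $\eps$. By the min-max principle, $-\Delta+\xi$ in a cube $\Lambda$ has at most $\#(\mathcal{N}\cap\Lambda)$ eigenvalues in $[0,\eps^2]$. The event $\{y\in\mathcal{N}\}$ depends on boundedly many $W_Q$. Lemma~\ref{lem:slice} and \eqref{eq:cube} thus yield
\[
 N(\eps^2)\le\sup_y\P(y\in\mathcal{N})\le C\exp\bigl\{-(1-\eta)J((1+3\eta)^2\eps)\bigr\}.
\]

For the converse, take any sequence $\eps\downarrow0$ and apply Lemma~\ref{lem:profile} with $\mu_n=1$. Choose $\phi\in C_c^\infty(B)$ whose Rayleigh quotient in the potential $V$ is less than $(1+2\eta)^2$. On $U:=\eps^{-1}B\cap\Z^k$, let $f$ be the $\ell^2$-normalization of $\phi(\eps\,\cdot)$ and let $v:=\eps^2V(\eps\,\cdot)$. Then $\mathcal{D}(f)+\sum vf^2\le(1+2\eta)^2\eps^2$ for small $\eps$, and $\sum f^4v^2\le C\eps^{4+k}$. Apply Lemma~\ref{lem:tilt} with $\rho=f^2$ and $u=\eta\eps^2$. Translates of $f$ whose supports are at distance at least two are orthogonal, both in $\ell^2$ and for the quadratic form. So the min-max principle gives, along the subsequence,
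\[
 N\bigl((1+3\eta)^2\eps^2\bigr)\ge c\,\eps^k\exp\{-(1+O(\eta))J(\eps)\}.
\]
By Lemma~\ref{lem:J}, the prefactors in both bounds can be absorbed, and the theorem follows.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:explicit}]
We first show that
\begin{equation}\label{eq:slow}
 I(v)\sim\nu(v)\qquad(v\downarrow0).
\end{equation}
We know that $I(v)\le\nu(v/2d)$. Fix $A>1$, and put $\nu':=\nu(A^2v/2d)$ and $t:=\nu'/(Av)$. Splitting according to whether $\xi(0)\le A^2v$ gives $\E[e^{-t\xi(0)}]\le e^{-\nu'}+e^{-A\nu'}$. Hence
\[
 I(v)\ge(1-1/A)\nu'-\log\bigl(1+e^{-(A-1)\nu'}\bigr).
\]
Near zero, $\nu$ is bounded below by a positive constant. Letting $v\downarrow0$ and then $A\to\infty$ proves \eqref{eq:slow}.

In \eqref{eq:J}, take $V=\eta\eps^2$ on a ball of radius $j\eps^{-1}(1-\eta)^{-1/2}$ and $V=\infty$ elsewhere. In the other direction, use Lemma~\ref{lem:fk}(1) as in the proof of Lemma~\ref{lem:J}. For large $M$ we obtain
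\[
 (1-\eta)\kappa\eps^{-k}I(M\eps^2)\le J(\eps)\le(1-\eta)^{-k/2}\kappa\eps^{-k}I(\eta\eps^2).
\]
Thus $J(\eps)\sim\kappa\nu(\eps^2)\eps^{-k}$.

The nonincreasing functions $u\mapsto J(u\eps)/J(\eps)$ therefore converge to $u^{-k}$, locally uniformly on $(0,\infty)$. For small $\eps$ they lie everywhere above the affine function $(1-\eta)(1-k(u-1))$, which is bounded near $0$ and negative for $u>2$. Hence $\hJ(\eps)\sim J(\eps)$. Now apply Theorem~\ref{thm:main} with $\eps=m/|x|$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:moments}]
Replacing $J$ by $\hJ$ does not change $\Psi$. Since $J$ is finite, $\Psi(s)=o(s)$, so near-minimizers in the definition of $\Psi(s)$ tend to zero as $s\to\infty$. Let $\eps_0$ be as in Theorem~\ref{thm:main}. For $\eps\le\eps_0$, that theorem gives $\beta_s(x)/|x|\le s\eps+\hJ((1-\eta)\eps)$. Hence $\beta_s(x)/|x|\le\Psi(s)/(1-\eta)$ for large $s$.

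Conversely, let $m$ be a positive integer and $u:=\eps_0/m$. Then
\[
 \E[e(0,nx)^s]\le e^{-s\eps_0n|x|}+\sum_{i=1}^me^{-s(i-1)un|x|}\,\P\bigl(a(0,nx)\le iun|x|\bigr).
\]
Letting $n\to\infty$ and then $m\to\infty$ gives $\beta_s(x)/|x|\ge\min\{s\eps_0,\Psi(s)/(1+\eta)\}$. This proves the first assertion. If $p>0$, then $J(\eps)\sim\kappa\log(1/p)\eps^{-k}$, and the second assertion follows by minimizing over $\eps$.
\end{proof}

\section{The shape of the conditioned potential}\label{sect:shape}

We work under the hypotheses of Theorem~\ref{thm:shape}, and use the coarse graining of Subsection~\ref{subsect:cg} on $\Z^d$. Proposition~\ref{prop:agmon} will be applied twice. The eigenvalues of cross-sections show that most sections are round. The eigenvalues of whole slabs show that the centres of these sections line up.

Put $r_*:=\eps r$, so that $r_*/L\to\infty$. Let $D:=B(0,r_*)\subset\R^k$ and $Z:=(-r_*,r_*)\times D$. Call a cube \emph{atypical} if the proportion of its sites with $\omega\le\eps^2$ differs from $p$ by more than $\sigma'$, where $\sigma'$ is $\sigma/2$ divided by the volume of the unit ball of $\R^d$. Let $\Omega$ be the part of $Z$ covered by rescaled low cubes, with sections $\Omega_t\subset D$. Let $\Omega'$ be the part covered by the other rescaled atypical cubes.

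Set $\lambda(t):=\lambda(W^-(t,\cdot),D)$. Let $\bar\lambda_i$ be the infimum of
\[
 \int_{\eps\Sigma_i}\bigl(|\nabla F|^2+W^-F^2\bigr)
\]
over normalized Lipschitz functions $F$ on $\eps\Sigma_i=(iK,(i+1)K)\times D$ that vanish on the lateral boundary. No condition is imposed on the two ends. Define $q_1(t):=\lambda(t)$ on $(0,L)$, and $q_2(t):=\bar\lambda_i$ on $(iK,(i+1)K)$ for $0\le i<\lfloor L/K\rfloor$. Both functions are zero elsewhere.

\begin{lem}\label{lem:budget}
There is $c_2>0$, independent of $\eta$, such that for each fixed $\eta$, with conditional probability tending to one,
\begin{equation}\label{eq:budget}
\begin{gathered}
 |\Omega|+c_2|\Omega'|\le(1+6\eta)\kappa L,\\
 \int_0^L(q_m\wedge M)^{1/2}dt\le(1+6\eta)L\qquad(m=1,2).
\end{gathered}
\end{equation}
\end{lem}
\begin{proof}
Write $\nu=\nu(\eps^2)$. By \eqref{eq:cube}, \eqref{eq:slow} and (B2), a cube is low with probability at most $e^{-(1-2\eta)\ell^d\nu}$. It is atypical with probability at most $e^{-2c_2\ell^d\nu}$, where $c_2$ does not depend on $\eta$. For $p>0$ this is Hoeffding's inequality, since $\nu$ is bounded. For $p=0$ it follows from the bound $2^{\ell^d}e^{-\sigma'\ell^d\nu}$, since $\nu\to\infty$.

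At most $|x|^{3d}$ rescaled cubes meet $Z$, and $\log|x|=o(\ell^d)$. So the probability that $n_1$ of them are low and $n_2$ others are atypical is at most
\[
 \exp\bigl\{-\ell^d\nu\bigl((1-3\eta)n_1+c_2n_2\bigr)\bigr\}.
\]
By Corollary~\ref{cor:explicit}, the conditioning event has probability at least $\exp\{-(1+\eta)\kappa\nu L\eps^{-d}\}$. Summing over the at most $|x|^{7d}$ pairs $(n_1,n_2)$, we find that with conditional probability tending to one,
\[
 (\eps\ell)^d\bigl((1-3\eta)n_1+c_2n_2\bigr)\le(1+2\eta)\kappa L.
\]
This gives the first line of \eqref{eq:budget}, and also $n_1\le CL$. We work on this event.

Let $\chi$ be the Dirichlet ground state of $D$, normalized by $\max\chi=\chi(0)=1$ and extended by zero. Integration by parts gives
\[
 \int_D\chi^2|\nabla\phi|^2=\int_D|\nabla(\chi\phi)|^2-\frac{j^2}{r_*^2}\int_D\chi^2\phi^2.
\]
Apply this to each section of a test function $F$, and use the definition of $\lambda(t)$ or $\bar\lambda_i$ for $\chi F$. Since both eigenvalues are at least $j^2/r_*^2$, it follows that
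\[
 \Theta(t,z_\perp):=(1-\eta)\Bigl((q_m(t)\wedge M)-\frac{j^2}{r_*^2}\Bigr)_+\chi(z_\perp)^2+\eta W^-(t,z_\perp)
\]
is admissible. As $|\Omega|\le CL$, the set $\Omega$ does not cover $B(0,2L)$. Proposition~\ref{prop:agmon} thus provides a curve from $0$ to $\eps x$ of $\Theta$-length at most $(1+2\eta)L$.

We have $\Theta\ge1/2$ on $Z\setminus\Omega$, and the set $\{|z|;\ z\in\Omega\}$ has measure at most $Cn_1\le CL$. Hence the curve stays within distance $CL=o(r_*)$ of the origin, where $\chi=1-o(1)$. The curve crosses every level $t\in(0,L)$, and the second line of \eqref{eq:budget} follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:shape}]
Let $\eta=\eta(x)\to0$ so slowly that \eqref{eq:budget} still holds with conditional probability tending to one. Then $M\to\infty$ and $\theta,\delta\to0$. Fix a sequence of points $x$ and of potentials that satisfy \eqref{eq:budget}. We show that all but $o(L)$ slabs are $\sigma$-tubular. Lemma~\ref{lem:fk} will be applied to $W^-(t,\cdot)$, extended by $\infty$ outside $D$, with the threshold $(1-\theta)(M-\theta)$. The corresponding sublevel set is $\Omega_t$.

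\emph{Step 1: most sections are optimal.}
Put $u(t):=(\lambda(t)\wedge M)^{1/2}$ and
\[
 g(t):=|\Omega_t|/\kappa+k(u(t)-1)-1.
\]
Take any $t=t(x)$, and a subsequence along which $u(t)\to u\in[0,\infty]$. By Lemma~\ref{lem:fk}(1),
\[
 \liminf g(t)\ge u^{-k}+k(u-1)-1.
\]
The right side is positive unless $u=1$, and is infinite at both endpoints. Thus $\inf_tg(t)\ge-o(1)$, and $g(t)\to0$ forces $u(t)\to1$.

By \eqref{eq:budget}, $\int_0^Lg\le o(L)$, and therefore $\int_0^L|g|=o(L)$. With respect to $dt/L$ on $(0,L)$, we conclude that $\lambda(t)\to1$ and $|\Omega_t|\to\kappa$ in measure. The first line of \eqref{eq:budget} upgrades the second convergence to $L^1$, and then gives $|\Omega'|=o(L)$. After discarding $o(L)$ slabs we have, uniformly in the remaining $i$,
\begin{equation}\label{eq:regular}
 \int_{iK}^{(i+1)K}\Bigl(\bigl(|\lambda(t)-1|\wedge1\bigr)+\bigl||\Omega_t|-\kappa\bigr|\Bigr)dt+|\Omega'\cap\eps\Sigma_i|\longrightarrow0.
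\end{equation}

\emph{Step 2: most slabs are optimal.}
Consider a remaining slab, and a test function $F$ for $\bar\lambda_i$ with energy at most $2$. The function $n(t):=\|F(t,\cdot)\|_2$ is bounded in $H^1(iK,(i+1)K)$, hence uniformly bounded. By \eqref{eq:regular},
\begin{equation}\label{eq:slab}
 \int_{\eps\Sigma_i}\bigl(|\nabla F|^2+W^-F^2\bigr)\ge\|\partial_tF\|_2^2+\int\lambda(t)n(t)^2dt\ge\|\partial_tF\|_2^2+1-o(1).
\end{equation}
So $\bar\lambda_i\ge1-o(1)$ uniformly over these slabs. By \eqref{eq:budget} with $m=2$, we can discard $o(L)$ further slabs and assume that $\bar\lambda_i\to1$ uniformly.

\emph{Step 3: the sections line up.}
Take any sequence of the remaining slabs, and test functions $F\ge0$ whose energy tends to one. By \eqref{eq:slab}, $\|\partial_tF\|_2\to0$. Therefore $n(t)^2\to1/K$ uniformly, and the functions $\phi_t:=F(t,\cdot)/n(t)$ satisfy
\begin{equation}\label{eq:parallel}
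 \sup_{s,t}\|\phi_t-\phi_s\|_2\longrightarrow0.
\end{equation}
Each $\phi_t$ has energy at least $\lambda(t)$ in the potential $W^-(t,\cdot)$, and the mean of these energies over $t$ is at most $1+o(1)$. So they tend to one in measure.

For $t$ outside a set of measure $o(1)$, Lemma~\ref{lem:fk}(2) now gives balls $B_t$ of radius $j$ such that, uniformly in $t$,
\[
 |\Omega_t\triangle B_t|+\|\phi_t-\phi_{B_t}\|_2+\int_{B_t}\bigl(W^-(t,\cdot)\wedge1\bigr)\longrightarrow0.
\]
By \eqref{eq:parallel}, their centres lie within $o(1)$ of one another. We may replace them by one ball $B_*$. Since $\Omega_t\subset D$, a further shift by $o(1)$ ensures that $B_*\subset D$. Put $\cC_*:=(iK,(i+1)K)\times B_*$. Using \eqref{eq:regular} for the exceptional $t$, and $W\le W^-+\eta^2$, we arrive at
\begin{equation}\label{eq:cyl}
 \bigl|\bigl((\Omega\cup\Omega')\cap\eps\Sigma_i\bigr)\setminus\cC_*\bigr|+\int_{\cC_*}(W\wedge1)\longrightarrow0.
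\end{equation}

\emph{Step 4: counting sites.}
Let $\cC:=\eps^{-1}(\R\times B_*)$, and let $B\subset\Sigma_i$ be a ball of radius at most $1/\eps$. The cubes that meet $\partial B$ or $B\cap\partial\cC$ have total volume $o(\eps^{-d})$, because $\delta\to0$. In any cube, the proportion of sites with $\omega>\eps^2$ is at most $\theta+(W_Q\wedge1)$, by the definition of $W_Q$ and Markov's inequality. By \eqref{eq:cyl}, all but $o(\eps^{-d})$ sites of $B\cap\cC$ therefore have $\omega\le\eps^2$.

Again by \eqref{eq:cyl}, the atypical cubes inside $B\setminus\cC$ have volume $o(\eps^{-d})$. In the other cubes there, the proportion of sites with $\omega\le\eps^2$ is within $\sigma'$ of $p$. The total error is at most $(\sigma/2+o(1))\eps^{-d}$, uniformly in $B$. Hence the slab is $\sigma$-tubular for large $x$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Agm} S. Agmon, \emph{Lectures on exponential decay of solutions of second-order elliptic equations}, Princeton University Press, 1982.
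\bibitem{Ant} P. Antal, Enlargement of obstacles for the simple random walk, \emph{Ann. Probab.} 23 (1995).
\bibitem{BK} M. Biskup and W. K\"onig, Long-time tails in the parabolic Anderson model with bounded potential, \emph{Ann. Probab.} 29 (2001).
\bibitem{Bol} E. Bolthausen, Localization of a two-dimensional random walk with an attractive path interaction, \emph{Ann. Probab.} 22 (1994).
\bibitem{BDV} L. Brasco, G. De Philippis and B. Velichkov, Faber--Krahn inequalities in sharp quantitative form, \emph{Duke Math. J.} 164 (2015).
\bibitem{Car} T. Carleman, Sur une in\'egalit\'e diff\'erentielle dans la th\'eorie des fonctions analytiques, \emph{C. R. Acad. Sci. Paris} 196 (1933).
\bibitem{DFSX} J. Ding, R. Fukushima, R. Sun and C. Xu, Geometry of the random walk range conditioned on survival among Bernoulli obstacles, \emph{Probab. Theory Related Fields} 177 (2020).
\bibitem{DV} M. D. Donsker and S. R. S. Varadhan, On the number of distinct sites visited by a random walk, \emph{Comm. Pure Appl. Math.} 32 (1979).
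\bibitem{Flu} M. Flury, Large deviations and phase transition for random walks in random nonnegative potentials, \emph{Stochastic Process. Appl.} 117 (2007).
\bibitem{GK} J. G\"artner and W. K\"onig, Moment asymptotics for the continuous parabolic Anderson model, \emph{Ann. Appl. Probab.} 10 (2000).
\bibitem{IV1} D. Ioffe and Y. Velenik, Stretched polymers in random environment, in \emph{Probability in complex physical systems}, Springer, 2012.
\bibitem{IV2} D. Ioffe and Y. Velenik, Self-attractive random walks: the case of critical drifts, \emph{Comm. Math. Phys.} 313 (2012).
\bibitem{JL} S. Junk and H. Lacoin, The near-critical behavior for directed polymers in dimensions $d\ge3$, arXiv:2612.34815.
\bibitem{Kes} H. Kesten, Aspects of first passage percolation, in \emph{Lecture Notes in Math.} 1180, Springer, 1986.
\bibitem{KM} E. Kosygina and T. Mountford, Crossing velocities for an annealed random walk in a random potential, \emph{Stochastic Process. Appl.} 122 (2012).
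\bibitem{KMZ} E. Kosygina, T. Mountford and M. P. W. Zerner, Lyapunov exponents of Green's functions for random potentials tending to zero, \emph{Probab. Theory Related Fields} 150 (2011).
\bibitem{Kub} N. Kubota, Concentrations for the simple random walk in unbounded nonnegative potentials, arXiv preprint, 2015.
\bibitem{LL} G. F. Lawler and V. Limic, \emph{Random walk: a modern introduction}, Cambridge University Press, 2010.
\bibitem{Lif} I. M. Lifshitz, The energy spectrum of disordered systems, \emph{Adv. Phys.} 13 (1964).
\bibitem{Mou} J.-C. Mourrat, Lyapunov exponents, shape theorems and large deviations for the random walk in random potential, \emph{ALEA} 9 (2012).
\bibitem{Pov} T. Povel, Confinement of Brownian motion among Poissonian obstacles in $\R^d$, $d\ge3$, \emph{Probab. Theory Related Fields} 114 (1999).
\bibitem{RR} M. E. Raikh and I. M. Ruzin, Transmittancy fluctuations in randomly non-uniform barriers and incoherent mesoscopics, in \emph{Mesoscopic phenomena in solids}, North-Holland, 1991.
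\bibitem{Sod} S. Sodin, Positive temperature versions of two theorems on first-passage percolation, in \emph{Lecture Notes in Math.} 2116, Springer, 2014.
\bibitem{Szn91} A.-S. Sznitman, On the confinement property of two-dimensional Brownian motion among Poissonian obstacles, \emph{Comm. Pure Appl. Math.} 44 (1991).
\bibitem{Szn95} A.-S. Sznitman, Crossing velocities and random lattice animals, \emph{Ann. Probab.} 23 (1995).
\bibitem{Szn96} A.-S. Sznitman, Distance fluctuations and Lyapounov exponents, \emph{Ann. Probab.} 24 (1996).
\bibitem{Szn98} A.-S. Sznitman, \emph{Brownian motion, obstacles and random media}, Springer, 1998.
\bibitem{Zer} M. P. W. Zerner, Directional decay of the Green's function for a random nonnegative potential on $\Z^d$, \emph{Ann. Appl. Probab.} 8 (1998).
\end{thebibliography}

\end{document}
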